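\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Tight Limits on Spanning-Graph Bounds\\ for the Square-Grid Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likhosherstov, Maximov and Chertkov showed that zero-field Ising models are tractable on $c$-nice graphs, which are assembled from planar pieces and pieces of at most $c$ vertices. They used convex combinations of such graphs to improve, empirically, the planar upper bound on the log-partition function of the square grid in a field. We determine how far this improvement can go. Take a sufficiently large grid with independent uniform interactions of a fixed amplitude and independent uniform fields of amplitude $h\le 1$. For $c\ge5$, the best convex combination of $c$-nice spanning graphs has expected error $\Theta(\min\{hc^{-1/4},c^{-1/2}\})$ per spin. Every fixed minor-closed class that omits some apex grid has error $\Omega(h)$. For weak interactions and fields of constant magnitudes on large grids, we also find the leading constant of the best $K_5$-minor-free bound. It is attained by five \emph{planar} graphs, whose error in this regime is less than half that of the separator families used previously.
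\end{abstract}

\section{Introduction}

Consider an Ising model with fields $\mu$ and interactions $J$ on a graph $G$ with $N$ vertices. Form $G'$ by joining a new vertex $z$, the \textit{apex}, to every vertex of $G$. We collect the parameters in one vector $\theta$ indexed by $E(G')$, with $\theta_{\{z,v\}}=\mu_v$ and $\theta_e=J_e$ for $e\in E(G)$. Fixing $x_z=1$, the distribution of the spins $X\in\{\pm1\}^N$ and the \textit{log-partition function} are
\begin{equation}
\mathbb{P}_\theta(X)\triangleq\exp\Bigl(\sum_{e=\{v,w\}}\theta_ex_vx_w-A(\theta)\Bigr),\qquad
A(\theta)\triangleq\log\sum_X\exp\Bigl(\sum_{e=\{v,w\}}\theta_ex_vx_w\Bigr).
\end{equation}
A \textit{spanning graph} is a subgraph $S$ of $G'$ with all the vertices of $G'$. If $\theta^S$ vanishes outside $E(S)$, then $2e^{A(\theta^S)}$ is the partition function of a zero-field model on $S$. For a probability distribution $\rho$ on spanning graphs, convexity of $A$ gives
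\begin{equation}\label{eq:ub}
A(\theta)\le\sum_S\rho(S)A(\theta^S)\qquad\text{whenever}\qquad\sum_S\rho(S)\theta^S=\theta .
\end{equation}
Every tractable family of zero-field models therefore yields upper bounds for general models. We ask how small the error of \eqref{eq:ub} can be on the square grid when the graphs, their weights and their parameters are all chosen optimally.

\textbf{Related work.}
Wainwright, Jaakkola and Willsky \cite{wainwright} introduced the bound \eqref{eq:ub} and optimized it over spanning trees of $G$. Globerson and Jaakkola \cite{globerson} used planar subgraphs of $G'$. Likhosherstov, Maximov and Chertkov \cite{source,source2} proved that zero-field models are tractable on graphs given with a \textit{$c$-nice decomposition}, and that $K_5$-minor-free graphs have one with $c=8$. They replaced the planar spanning graphs (PSG) of \cite{globerson} by $10$-nice decomposition-based spanning graphs (DSG), and observed smaller errors on random $15\times15$ grids. Both PSG and DSG consist of hand-picked ``separator'' patterns. These experiments leave open what other patterns, larger $c$, or larger tractable classes could achieve.

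Cosson and Shah \cite{cosson} proved approximation ratios for a variant of the tree bound with nonnegative potentials, in terms of the smallest edge appearance probability. Their analysis extends to bounded treewidth and covers the partitioning method of Jung and Shah \cite{jung}. These results bound the error from above. At zero temperature, planar subproblems were studied in \cite{yarkony}. Limits of the related \textit{exact} algorithms for perfect matchings are known, both for excluded minors \cite{xia,vortex} and for running time \cite{wang}. We know of no earlier lower bound on the error of \eqref{eq:ub} over all planar, $K_5$-minor-free or $c$-nice spanning graphs of the grid at positive temperature.

\textbf{Contribution.}
First, we find the order of the optimal error in the kind of ensemble used in \cite{source}, with independent $\mu_v\sim\mathcal U(-h,h)$ and $J_e\sim\mathcal U(-\alpha,\alpha)$. For fixed $\alpha$, all $h\le1$, all $c\ge5$ and sufficiently large grids, the best $c$-nice bound has expected error
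\[
\Theta\bigl(N\min\{hc^{-1/4},\,c^{-1/2}\}\bigr).
\]
The lower bound allows any number of graphs, chosen after the instance is seen. The matching construction uses at most $\sqrt c+1$ graphs and glues only along the apex. Gluing along two or three vertices is thus worth at most a constant factor here. We also prove an $\Omega(hN)$ lower bound for every fixed minor-closed class that omits some apex grid. On all other minor-closed classes inference is NP-hard \cite{barahona}.

Second, we prove a sharp inequality between the numbers of apex edges and grid edges in a $K_5$-minor-free spanning graph. It gives the leading constant of the optimal error when $|J_e|=\beta$ and $|\mu_v|=b\beta$, with $b$ fixed, $\beta$ small and the grid large. In this regime, $K_5$-minor-free graphs gain nothing over planar ones to leading order, and five planar graphs have less than half the error of either PSG or DSG.

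All error estimates are asymptotic in the size of the grid, and the constant in the first lower bound decays exponentially as $\alpha$ grows. They make no numerical prediction for the $15\times15$ experiments of \cite{source}.

\textbf{Relation to other techniques.}
Dividing each parameter by its edge appearance probability is the choice made in \cite{cosson}, and shifted blocks go back to Baker \cite{baker}; see also \cite{jung}. Our construction mixes such blocks with the whole zero-field grid, which produces the exponent $1/4$. The certificate in Section~\ref{sec:weak} is an instance of the pseudomarginal duality of \cite{wainwright}. The main new ingredients are the two extremal inequalities, Lemma~\ref{lem:nice} and Theorem~\ref{th:k5}, and the two-sided estimate of Lemma~\ref{lem:edge}. Theorem~\ref{th:k5} concerns grid subgraphs with no rooted $K_4$ minor. The case of four roots in an arbitrary graph was characterized in \cite{fabila}.

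\textbf{Structure.}
Section~\ref{sec:main} states and proves the result for $c$-nice graphs. Section~\ref{sec:k5} treats $K_5$-minor-free graphs and general minor-closed classes. Section~\ref{sec:weak} computes leading constants at weak coupling, and Section~\ref{sec:concl} concludes. Three proofs are given in the appendix.

\section{Lower bound and matching construction}\label{sec:main}

After stating the main result in subsection~\ref{sec:def}, we reduce the error to edge appearance probabilities (subsection~\ref{sec:edge}). We then show which probabilities $c$-nice graphs can achieve (subsection~\ref{sec:rate}). Subsections~\ref{sec:lower} and~\ref{sec:upper} combine the two steps.

\subsection{Spanning-graph bounds and the main result}\label{sec:def}

We follow \cite{diestel} for minors and tree decompositions. In a rooted tree decomposition with bags $B_t$, the intersection of two adjacent bags is an \textit{attachment set}. The attachment set between $t$ and its parent is the \textit{navel} of $t$; the root has an empty navel. The \textit{torso} of $t$ is the subgraph induced by $B_t$, with every attachment set of $t$ made into a clique.

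A graph is \textit{$c$-nice} if it has a tree decomposition in which attachment sets have at most three vertices, and each torso is planar or has at most $c$ vertices. This is the definition of \cite{source}, phrased with bags. The class $\mathcal N_c$ of these graphs is minor-closed. Indeed, performing a deletion or contraction in all bags replaces each torso by a minor of it, and enlarges no attachment set.

Define the \textit{error} of a distribution $\rho$ by
\[
\Delta(\theta,\rho)\triangleq\inf\Bigl\{\sum_S\rho(S)A(\theta^S)\;:\;\sum_S\rho(S)\theta^S=\theta\Bigr\}-A(\theta),
\]
where each $\theta^S$ vanishes outside $E(S)$ and is otherwise unrestricted. For a class $\mathcal C$, let $\Delta(\theta,\mathcal C)$ be the infimum of $\Delta(\theta,\rho)$ over all $\rho$ supported on $\mathcal C$.

When $G$ is the $H\times H$ grid, so that $N=H^2$, we call $G'$ the \textit{apex $H$-grid}. In the \textit{$(h,\alpha)$-ensemble} on this grid, all $\mu_v\sim\mathcal U(-h,h)$ and $J_e\sim\mathcal U(-\alpha,\alpha)$ are independent. The experiments of \cite{source} have $h=1/2$ and $1\le\alpha\le3$.

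\begin{theorem}\label{th:main}
There is an absolute constant $C$, and for each $\alpha>0$ a constant $\kappa>0$, with the following property. Let $0<h\le1$, let $c\ge5$ be an integer, and put
\[
\varepsilon\triangleq\min\{hc^{-1/4},\,c^{-1/2}\}.
\]
Draw $\theta$ from the $(h,\alpha)$-ensemble on a grid with $H\ge C/\varepsilon$.
\begin{enumerate}
\item With probability at least $1-2H2^{-H}$, we have $\Delta(\theta,\mathcal N_c)\ge\kappa\varepsilon N$.
\item There is a distribution $\rho$ on at most $\sqrt c+1$ graphs of $\mathcal N_c$, not depending on $\theta$, such that $\E\,\Delta(\theta,\rho)\le(4+16\alpha^2)\,\varepsilon N$.
\end{enumerate}
\end{theorem}

\subsection{The error in terms of edge appearance probabilities}\label{sec:edge}

In this subsection $G$ is arbitrary. Let $\rho_e$ be the probability that $e\in E(S)$ when $S\sim\rho$, and put
\[
\Psi(\theta,\rho)\triangleq\sum_{e\in E(G'),\ \theta_e\ne0}\frac{\theta_e^2\,(1-\rho_e)}{\rho_e+|\theta_e|}.
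\]
Each summand is nondecreasing in $|\theta_e|$ and convex in $\rho_e$.

\begin{lemma}\label{lem:edge}
\begin{enumerate}
\item Suppose that $G$ has maximum degree at most $d$, and that $\sum_{e\ni v}|\theta_e|\le\lambda$ for all $v\in V(G)$. Put $\eta=1/(1+e^{2\lambda})$. Then $\Delta(\theta,\rho)\ge\frac{\eta^{d+1}}{d+1}\Psi(\theta,\rho)$ for every $\rho$.
\item Fix $\rho$ with all $\rho_e>0$, and fix the magnitudes $|\theta_e|$. If the signs of the $\theta_e$ are independent and uniform, then $\E\,\Delta(\theta,\rho)\le2\Psi(\theta,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take feasible vectors $\theta^S$ and write $\delta^S=\theta^S-\theta$. We have $\KL(\mathbb P_\theta\|\mathbb P_{\theta+\delta})=A(\theta+\delta)-A(\theta)-\delta\cdot\nabla A(\theta)$. Since $\delta^S$ has mean zero, we obtain the standard identity
\begin{equation}\label{eq:breg}
\sum_S\rho(S)A(\theta^S)-A(\theta)=\sum_S\rho(S)\,\KL(\mathbb P_\theta\|\mathbb P_{\theta+\delta^S}).
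\end{equation}
Let $\psi(t)=t^2/(1+|t|)$. This function is even and convex, and it is superadditive on $[0,\infty)$. We claim that every $\delta$, however large, satisfies
\begin{equation}\label{eq:kl}
\KL(\mathbb P_\theta\|\mathbb P_{\theta+\delta})\ge\frac{\eta^{d+1}}{d+1}\sum_e\psi(\delta_e).
\end{equation}

For $v\in V(G)$, put $f_v=\sum_w\theta_{\{v,w\}}x_w$ and $y_v=\sum_w\delta_{\{v,w\}}x_w$, where $w$ runs over the neighbors of $v$ in $G'$. Let $I$ be an independent set of $G$. Given the other spins, the spins of $I$ are independent under both laws, with fields $f_v$ and $f_v+y_v$ respectively. By the chain rule, the left side of \eqref{eq:kl} is at least $\sum_{v\in I}\E_\theta\,g(f_v,y_v)$, where
\[
g(f,y)=\log\cosh(f+y)-\log\cosh f-y\tanh f .
\]
For $|f|\le\lambda$, we have $\cosh^{-2}(f+t)\ge e^{-2|t|}\cosh^{-2}\lambda\ge2\eta e^{-2|t|}$. Taylor's formula, together with $e^{-2t}\ge(1-t)/(1+t)$ for $t\ge0$, gives
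\[
g(f,y)\ge2\eta\int_0^{|y|}(|y|-t)e^{-2t}\,dt=\frac\eta2\bigl(2|y|-1+e^{-2|y|}\bigr)\ge\eta\,\psi(y).
\]
Under $\mathbb P_\theta$, each spin takes each value with conditional probability at least $\eta$. Hence, with probability at least $\eta^d$, all nonzero terms of $y_v$ have the same sign. By superadditivity,
\[
\E_\theta\,g(f_v,y_v)\ge\eta^{d+1}\sum_{e\ni v}\psi(\delta_e).
\]
Averaging over the classes $I$ of a proper $(d+1)$-coloring of $G$ proves \eqref{eq:kl}.

Now fix $e$ with $t=|\theta_e|>0$. Feasibility forces $\rho_e>0$. When $e\notin E(S)$ we have $\delta^S_e=-\theta_e$, so the conditional mean of $\delta_e^S$ given $e\in E(S)$ is $\theta_e(1-\rho_e)/\rho_e$. By Jensen's inequality,
\begin{align*}
\sum_S\rho(S)\psi(\delta^S_e)&\ge\frac{t^2(1-\rho_e)}{1+t}+\frac{t^2(1-\rho_e)^2}{\rho_e+t(1-\rho_e)}\\
&\ge\frac{t^2(1-\rho_e)\rho_e+t^2(1-\rho_e)^2}{\rho_e+t}=\frac{t^2(1-\rho_e)}{\rho_e+t}.
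\end{align*}
Combining this with \eqref{eq:breg} and \eqref{eq:kl} proves (1).

(2) Fix all parameters except $\theta_e=\pm t$. Let $A_0$ be the log-partition function at $t=0$, and let $u\in[-1,1]$ be the mean product of the two spins of $e$ at $t=0$. The average of $A$ over the sign of $\theta_e$ is
\[
A_0+\tfrac12\log(\cosh^2t-u^2\sinh^2t)=A_0+\tfrac12\log\bigl(1+(1-u^2)\sinh^2t\bigr).
\]
For $t\ge0$, its derivative lies in $[0,\tanh t]$. Choose $\theta^S_e=\theta_e/\rho_e$ for $e\in E(S)$, which is feasible. Changing the magnitudes one at a time, we get
\[
\E A(\theta^S)-\E A(\theta)\le\sum_{e\in E(S)}|\theta_e|\Bigl(\frac1{\rho_e}-1\Bigr)\tanh\frac{|\theta_e|}{\rho_e}.
\]
Average over $S$ and use $\tanh x\le2x/(1+x)$ for $x\ge0$.
\end{proof}

\subsection{Trading grid edges for apex edges}\label{sec:rate}

Let $S$ be a spanning graph of the apex $H$-grid. We call a vertex \textit{marked} if it is adjacent to $z$ in $S$. Let $a(S)$ be the number of marked vertices, $m(S)$ the number of grid edges present in $S$, and $D(S)$ the number of grid edges missing.

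A \textit{horizontal segment} is a connected component, possibly a single vertex, of the graph formed by $V(G)$ and the horizontal edges of $S$. Vertical segments are defined likewise. The total number of segments of both kinds is
\[
s(S)\triangleq2N-m(S)=D(S)+2H .
\]
A class $\mathcal C$ has \textit{exchange rate at most $L$} if
\begin{equation}\label{eq:rate}
a(S)\le\tfrac L2\,s(S)
\end{equation}
for every $H\ge2$ and every spanning graph $S\in\mathcal C$ of the apex $H$-grid. Up to boundary terms, keeping a fraction $p$ of the fields then costs a fraction at least $p/L$ of the interactions.

\begin{lemma}\label{lem:nice}
For $c\ge4$, the class $\mathcal N_c$ has exchange rate at most $\sqrt c+220$.
\end{lemma}

\begin{proof}
Fix $S$ and a $c$-nice decomposition of it. Let $Q_r(v)$ be the $(2r+1)\times(2r+1)$ subgrid of $\mathbb Z^2$ centered at $v$. Call a marked vertex $v$ \textit{deep} if $Q_5(v)$ is a subgraph of $S$. At most $20H$ of the boxes $Q_5(v)$ leave the grid, and each missing edge lies in at most $110$ of them. Hence at most $110\,s(S)$ marked vertices are not deep. We count the deep ones in three steps.

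\textbf{1. For each deep $v$, some bag contains all vertices of $Q_2(v)$.}
A \textit{cross} is the union of a row and a column of $Q=Q_5(v)$. Crosses are connected and pairwise intersect. By the Helly property of subtrees, some bag $B_t$ meets all of them.

Suppose that a vertex $w$ of $Q_2(v)$ is not in $B_t$, and let $W$ be the component of $Q-B_t$ containing $w$. The neighbors of $W$ in $Q$ lie in one attachment set, so there are at most three of them. Every row or column meeting $W$ either lies in $W$ or contains such a neighbor. If $W$ met four rows, it would contain a row, hence meet all eleven columns, and hence contain a cross. This is impossible.

So $W$ meets at most three rows, and similarly at most three columns. Being connected, it lies in $Q_4(v)$. But then it has four distinct neighbors in $Q$, one beyond each of its left, right, top and bottom extremes. This contradiction proves the claim.

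Assign each deep vertex to one such bag. Let $R_t$ be the set of vertices assigned to $B_t$, and let $i_t$ and $j_t$ be the numbers of horizontal and vertical segments meeting $R_t$.

\textbf{2. We have $\sum_t(i_t+j_t)\le s(S)$.}
Let $R_t$ be nonempty. By Step 1, $B_t$ contains the two vertices above a topmost vertex of $R_t$ and the two below a bottommost one. So $B_t$ meets at least $i_t+4$ horizontal segments, and at most three of these meet the navel of $t$.

The nodes whose bags meet a given segment form a subtree. If the segment meets $B_t$ and avoids the navel, then $t$ is the top node of this subtree. Thus $t$ is the top node for at least $i_t$ horizontal segments, and similarly for at least $j_t$ vertical ones. Each segment has only one top node.

\textbf{3. We have $|R_t|\le\frac{\sqrt c}2(i_t+j_t)$.}
A vertex is determined by its two segments, so $|R_t|\le i_tj_t$. If $|B_t|\le c$, then $|R_t|\le\sqrt{c\,i_tj_t}$, and the claim follows.

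Otherwise the torso of $t$ is planar. Suppose that a segment contains vertices $v,v'\in R_t$ at distance at least two. Then $S$ has a $K_5$ minor with the following branch sets:
\begin{itemize}
\item the vertex $v$;
\item three paths partitioning the boundary cycle of $Q_1(v)$, each containing a neighbor of $v$;
\item the union of the boundary cycle of $Q_2(v)$, the part of the segment from this cycle to $v'$, and the apex $z$.
\end{itemize}
All five sets meet $B_t$. A path that leaves $B_t$ returns through the same attachment set, which is a clique of the torso. Intersecting the branch sets with $B_t$ therefore gives a $K_5$ minor in the torso, a contradiction. So each segment contains at most two vertices of $R_t$, and $|R_t|\le2\min\{i_t,j_t\}\le i_t+j_t$. This suffices because $c\ge4$.

By Steps 2 and 3, there are at most $\frac{\sqrt c}2s(S)$ deep vertices.
\end{proof}

\begin{remark}
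The rate is optimal up to an additive constant. For $H=\lfloor\sqrt{c-1}\rfloor$, the whole apex $H$-grid is $c$-nice and has $a=\frac H2s$.
\end{remark}

\subsection{Lower bound}\label{sec:lower}

The spanning graphs may be chosen to omit the weakest parameters. To deal with this, we apply \eqref{eq:rate} to a large grid minor that contains no weak parameter.

\begin{lemma}\label{lem:lower}
For each $\alpha>0$ there is $\kappa_0>0$ with the following property. Let $\mathcal C$ be a minor-closed class with exchange rate at most $L$, where $L\ge1$. Let $0<h\le1$, put $\varepsilon_L=\min\{h/\sqrt L,1/L\}$, and let $H\ge108/\varepsilon_L$. Then in the $(h,\alpha)$-ensemble, $\Delta(\theta,\mathcal C)\ge\kappa_0\varepsilon_LN$ with probability at least $1-2H2^{-H}$.
\end{lemma}

\begin{proof}
\textbf{1. A grid minor with strong parameters.}
Put $\gamma=2^{-12}$. Call $v$ \textit{good} if $|\mu_v|\ge\gamma h$, and $|J_e|\ge\gamma\alpha$ for the grid edges leaving $v$ upward and to the right. Vertices are bad independently, each with probability less than $2^{-10}$. Every edge between good vertices has $|J_e|\ge\gamma\alpha$.

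We use a standard percolation argument \cite{grimmett}. Suppose that there are fewer than $H/2$ disjoint left--right crossings by good vertices. By Menger's theorem, a set $Y$ of fewer than $H/2$ vertices meets all such crossings. By planar duality, there is then a self-avoiding top--bottom path, with diagonal steps allowed, whose vertices are all bad or in $Y$. More than half of its first $H$ vertices are bad. The probability that such a path exists is at most $H\cdot8^H\cdot2^H\cdot2^{-5H}=H2^{-H}$.

So, with the probability stated in the lemma, there are at least $H/2$ disjoint good crossings in each direction. The unions of a horizontal and a vertical crossing are connected and pairwise intersect, and no set of fewer than $H/2$ vertices meets them all. Hence the good vertices induce a graph of treewidth at least $H/2-1$.

A planar graph with no $M\times M$ grid minor has treewidth at most $6M-5$ \cite{rst}. The good vertices therefore contain an $M\times M$ grid minor with $M=\lfloor H/12\rfloor$. Our assumption on $H$ gives $M\ge8/\varepsilon_L$ and $M\ge H/14$.

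\textbf{2. Applying the exchange rate.}
In each branch set, fix a spanning tree and a representative vertex. For each edge of the minor, fix a grid edge realizing it. Let $V_0$ be the set of representatives, and let $E_0$ be the set of all the chosen edges, including those of the trees.

For $S\in\mathcal C$, let $a_0$ count the marked vertices of $V_0$, and let $d_0$ count the edges of $E_0$ missing from $S$. Contract each tree that lies entirely in $S$, and replace every other branch set by an isolated vertex. After deleting unused vertices and edges, we obtain a spanning graph of the apex $M$-grid that is a minor of $S$. It has at least $a_0-d_0$ apex edges and misses at most $4d_0$ grid edges. By \eqref{eq:rate},
\[
a_0\le d_0+\tfrac L2(4d_0+2M)\le3Ld_0+LM .
\]
Let $\rho$ be any distribution on $\mathcal C$, and let $p$ be the mean of $\rho_{\{z,v\}}$ over $v\in V_0$. Averaging over $S$ gives
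\[
3\sum_{e\in E_0}(1-\rho_e)\ge M^2\Bigl(\frac pL-\frac1M\Bigr).
\]

\textbf{3. Bounding the error.}
An edge $e\in E_0$ contributes at least $(1-\rho_e)\gamma^2\alpha^2/(1+\gamma\alpha)$ to $\Psi$. By convexity, the apex edges at $V_0$ contribute at least $M^2\gamma^2h^2(1-p)/(p+h)$ in total. Lemma~\ref{lem:edge}(1), with $d=4$ and $\lambda=1+4\alpha$, gives a constant $\kappa_1=\kappa_1(\alpha)>0$ such that
\[
\Delta(\theta,\rho)\ge\kappa_1M^2\Bigl(\frac{h^2(1-p)}{p+h}+\frac pL-\frac1M\Bigr).
\]
If $p\ge1/2$ or $p\ge h\sqrt L$, then $p/L\ge\varepsilon_L/2$. Otherwise the first term is at least $h/(4\sqrt L)\ge\varepsilon_L/4$. Since $1/M\le\varepsilon_L/8$, the bracket is at least $\varepsilon_L/8$ in all cases. Finally, $M^2\ge N/196$.
\end{proof}

For $c\ge5$, Lemma~\ref{lem:nice} allows us to take $L=100\sqrt c$ for $\mathcal N_c$. Then $\varepsilon_L\ge\varepsilon/100$, and Theorem~\ref{th:main}(1) follows.

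\begin{remark}
Randomness is used only in Step 1. The same lower bound holds for every instance with $\gamma h\le|\mu_v|\le h$ and $\gamma\alpha\le|J_e|\le\alpha$, whatever the signs.
\end{remark}

\subsection{Matching construction}\label{sec:upper}

Let $k=\lfloor\sqrt{c-1}\rfloor$, so that $k\ge2$ and $k\ge\sqrt c/2$. For $0\le i<k$, obtain $S_i$ from $G'$ by deleting the grid edges between rows $j,j+1$ and between columns $j,j+1$, for all $j\equiv i\pmod k$. The grid falls into blocks of at most $k^2$ vertices. Adding $z$ to each block gives a $c$-nice decomposition of $S_i$. Let $S_*$ be the planar graph with all grid edges and no apex edges.

Put $p=\min\{1,h\sqrt k\}$. Give weight $p/k$ to each $S_i$ and weight $1-p$ to $S_*$. Apex edges then have $\rho_e=p$, and grid edges have $\rho_e=1-p/k\ge1/2$. The choice of $p$ ensures $h^2(1-p)/p\le p/k\le2\varepsilon$. Conditioning on the magnitudes and applying Lemma~\ref{lem:edge}(2), we obtain
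\[
\E\,\Delta(\theta,\rho)\le2N\Bigl(h^2\,\frac{1-p}p+4\alpha^2\,\frac pk\Bigr)\le(4+16\alpha^2)\,\varepsilon N .
\]
This completes the proof of Theorem~\ref{th:main}.

\section{Application: $K_5$-free and other minor-closed families}\label{sec:k5}

As in \cite{source}, \textit{$K_5$-free} means having no $K_5$ minor. For this class the exchange rate can be found exactly.

\begin{theorem}\label{th:k5}
Let $H\ge2$. Every $K_5$-free spanning graph $S$ of the apex $H$-grid satisfies
\[
a(S)+2m(S)\le4N-4 .
\]
In particular, $K_5$-free graphs have exchange rate at most $4$.
\end{theorem}

The proof is in the appendix. For planar $S$ the inequality follows from Euler's formula. In general, Wagner's theorem gives a three-vertex cut with at least three components, and we use the right angles of the grid to shrink a minimal counterexample across this cut.

Equality holds for the planar graph that keeps all grid edges and marks the $4H-4$ boundary vertices. Planar and $K_5$-free graphs therefore have the same optimal exchange rate. Much larger classes still have a finite rate, as the next lemma shows. It is also proved in the appendix.

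\begin{lemma}\label{lem:apex}
The graphs with no apex $k$-grid minor have exchange rate at most $6k^3$.
\end{lemma}

\begin{theorem}\label{th:all}
Let $\mathcal C$ be a minor-closed class that omits the apex $k$-grid. Let $\alpha>0$, $0<h\le1$ and $H\ge648k^3/h$. In the $(h,\alpha)$-ensemble, with probability at least $1-2H2^{-H}$,
\[
\Delta(\theta,\mathcal C)\ge\frac{\kappa_0(\alpha)}{6k^3}\,hN .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lower} with $L=6k^3$, and note that $\varepsilon_L\ge h/L$.
\end{proof}

For comparison, $A(\mu,J)\le A(0,J)+\sum_v|\mu_v|$ is an upper bound that needs a single planar computation. Its error is at most $hN$, because $A$ is even and convex in $\mu$. For fixed $\alpha$ and $\mathcal C$, Theorem~\ref{th:all} says that optimizing \eqref{eq:ub} improves on it by at most a constant factor, uniformly in $h$.

\section{Application: the weakly coupled square-grid Ising model}\label{sec:weak}

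Fix $b>0$, and suppose that $|J_e|=\beta$ and $|\mu_v|=b\beta$ throughout the grid, with arbitrary signs. For $L\ge1$, define
\[
\varphi_L(b)\triangleq
\begin{cases}
b\sqrt{2/L}-\frac12(1-1/L)\,b^2,&(L-1)b<\sqrt{2L},\\[2pt]
1/(L-1),&\text{otherwise.}
\end{cases}
\]
Thus $\varphi_1(b)=\sqrt2\,b$. Also $\varphi_4(b)=b/\sqrt2-3b^2/8$ for $b<2\sqrt2/3$, and $\varphi_4(b)=1/3$ otherwise. In both cases $\varphi_1(b)>2\varphi_4(b)$.

A \textit{separator family} consists of the star of all apex edges and any number of spanning graphs with at most $C_1H$ apex edges each, where $C_1$ is a constant. The PSG and DSG families have this form \cite[Figure~3]{source}.

\begin{theorem}\label{th:weak}
Let $|J_e|=\beta$ and $|\mu_v|=b\beta$ on the $H\times H$ grid, where $H\ge2$ and $\beta$ is sufficiently small in terms of $b$.
\begin{enumerate}
\item Every distribution on $K_5$-free spanning graphs has error at least $N\beta^2\bigl(\varphi_4(b)-O(\beta+1/H)\bigr)$.
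\item There is a distribution on five planar spanning graphs with error at most $N\beta^2\bigl(\varphi_4(b)+O(\beta)\bigr)$.
\item Every distribution on a separator family has error at least $N\beta^2\bigl(\varphi_1(b)-O(\beta+1/H)\bigr)$.
\end{enumerate}
The implied constants depend only on $b$ and, in (3), on $C_1$.
\end{theorem}

The vectors $\theta^S$ need not be small, so a Taylor expansion alone does not give the lower bounds. We use the following lemma, proved in the appendix.

\begin{lemma}\label{lem:exp}
On the apex $H$-grid, let $\|\tau\|_\infty\le r$, where $r$ is at most a small absolute constant. The following hold with absolute implied constants.
\begin{enumerate}
\item $A(\tau)=N\log2+\frac12\sum_e\tau_e^2+O(Nr^3)$.
\item For every spanning graph $S$ and every $\theta^S$ vanishing outside $E(S)$,
\[
A(\theta^S)\ge N\log2+\tau\cdot\theta^S-\tfrac12\sum_{e\in E(S)}\tau_e^2-O(Nr^3).
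\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
For $L\ge1$, put
\[
p=\min\Bigl\{1,\frac{Lb}{b+\sqrt{2L}}\Bigr\},\qquad q=1-\frac pL,\qquad\nu=\frac{b^2}{p^2}-\frac2{Lq^2}.
\]
Substitution shows that $q>0$, that $\nu\ge0$, that $\nu=0$ unless $p=1$, and that
\begin{equation}\label{eq:phi}
\frac{b^2}2\Bigl(\frac1p-1\Bigr)+\frac1q-1=\varphi_L(b).
\end{equation}
Let $\tau_e=\theta_e/p$ on apex edges and $\tau_e=\theta_e/q$ on grid edges.

\textbf{Lower bounds.}
Suppose that every graph in the support of $\rho$ satisfies
\begin{equation}\label{eq:budget}
\tfrac2L\,a(S)+m(S)\le2N+O(H).
\end{equation}
For $K_5$-free graphs this holds with $L=4$, by Theorem~\ref{th:k5}. For separator families it holds with $L=1$. Multiply \eqref{eq:budget} by $1/q^2$, and add $\nu$ times the inequality $a(S)\le N$. Using $\nu=\nu p$ and $p/L+q=1$, we get
\[
\frac{b^2}{p^2}\,a(S)+\frac{m(S)}{q^2}\le\Bigl(\frac{b^2}p+\frac2q\Bigr)N+O(H).
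\]
The left side equals $\beta^{-2}\sum_{e\in E(S)}\tau_e^2$. Moreover,
\[
\tau\cdot\theta=N\beta^2\Bigl(\frac{b^2}p+\frac2q+O(1/H)\Bigr),\qquad\sum_e\theta_e^2\le N\beta^2(b^2+2).
\]
Average Lemma~\ref{lem:exp}(2) over $S$, and subtract $A(\theta)$ using Lemma~\ref{lem:exp}(1). This gives
\[
\frac{\Delta(\theta,\rho)}{N\beta^2}\ge\frac12\Bigl(\frac{b^2}p+\frac2q\Bigr)-\frac{b^2+2}2-O(\beta+1/H).
\]
By \eqref{eq:phi}, parts (1) and (3) follow.

\textbf{Five planar graphs.}
Take $L=4$. Choose a direction (rows or columns) and a parity. Delete from $G'$ the grid edges between lines $j$ and $j+1$ of that direction, for all $j$ of that parity. The grid falls into ladders and paths. These are outerplanar, so the graph with the apex is planar. Each grid edge is missing from exactly one of these four graphs.

Give each of them weight $p/4$, and give weight $1-p$ to the graph $S_*$ of subsection~\ref{sec:upper}. Apex edges have $\rho_e=p$ and grid edges have $\rho_e=q$. The restrictions of $\tau$ to the five graphs are therefore feasible. By Lemma~\ref{lem:exp}(1) and \eqref{eq:phi},
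\[
\Delta(\theta,\rho)\le\frac12\sum_e\theta_e^2\Bigl(\frac1{\rho_e}-1\Bigr)+O(N\beta^3)\le N\beta^2\bigl(\varphi_4(b)+O(\beta)\bigr).\qedhere
\]
\end{proof}

\begin{remark}
The same proof applies to $\mathcal N_c$ for $c\ge5$, using Lemma~\ref{lem:nice} and the graphs of subsection~\ref{sec:upper}. As $\beta\to0$ and $H\to\infty$, all limit points of $\Delta(\theta,\mathcal N_c)/(N\beta^2)$ lie between $\varphi_{\sqrt c+220}(b)$ and $\varphi_{\lfloor\sqrt{c-1}\rfloor}(b)$. For fixed $b$, both values are $(1+o(1))\,c^{-1/2}$ as $c\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:concl}

In the settings studied here, the accuracy of a spanning-graph bound is limited by the number of fields that a tractable graph can keep for each interaction it drops. This exchange rate is $4$ for both planar and $K_5$-free graphs, and $\sqrt c+O(1)$ for $c$-nice graphs. On large random grids with interactions of fixed amplitude, the optimal $c$-nice error is of order $\min\{hc^{-1/4},c^{-1/2}\}$ per spin. At weak coupling with constant magnitudes, five planar graphs improve on the separator families by a factor greater than two, and no $K_5$-free family does better to leading order.

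\appendix

\section*{Proof for Theorem~\ref{th:k5}}

The induction needs a class larger than the subgraphs of the grid. A simple graph is \textit{rectilinear} if it has a crossing-free drawing in which every edge is a horizontal or vertical line segment, of any length. A rectilinear graph with $n$ vertices and $m$ edges has the following properties.
\begin{enumerate}
\item[(R1)] It is planar and triangle-free, so $m\le2n-4$ when $n\ge3$.
\item[(R2)] Every $4$-cycle is a rectangle with its vertices at the corners. Hence two vertices have at most two common neighbors.
\item[(R3)] $m\le2n-2\sqrt n$, as for lattice animals \cite{harary}. Indeed, if there are $i$ maximal horizontal paths and $j$ maximal vertical paths, counting single vertices, then $i+j=2n-m$ and $n\le ij$.
\end{enumerate}
We write Euler's formula for a connected plane graph as a sum over faces:
\begin{equation}\label{eq:euler}
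\sum_f(|f|-4)=4n-2m-8 .
\end{equation}

A \textit{$(3,3)$-cut} is a set of three vertices whose deletion leaves at least three components. We use Wagner's theorem in the following form \cite{wagner,kezdy,reed}: \textit{a $3$-connected $K_5$-free graph with no $(3,3)$-cut is planar or is the M\"obius ladder on eight vertices.} The M\"obius ladder is cubic and triangle-free.

Theorem~\ref{th:k5} is a special case of the next lemma.

\begin{lemma}
Let $F$ be a rectilinear graph with $n\ge2$ vertices and $m$ edges, and let $R\subseteq V(F)$ be a set of marked vertices. Form $S$ by joining a new vertex $z$ to $R$. If $S$ is $K_5$-free, then
\[
\Phi\triangleq2m+|R|-4n\le-4 .
\]
\end{lemma}

\begin{proof}
Take a counterexample with $n$ minimal. The inequality holds for $n=2$, so $n\ge3$. Then (R1) gives $\Phi\le|R|-8$, and hence $|R|\ge5$.

For $Y\subseteq V(F)$, let $m_Y$ be the number of edges of $F$ with an end in $Y$. Deleting $Y$ decreases $\Phi$ by
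\[
\Phi_Y\triangleq2m_Y+|R\cap Y|-4|Y| .
\]
By minimality,
\begin{equation}\label{eq:min}
\Phi_Y\ge1\qquad\text{whenever}\qquad1\le|Y|\le n-2 .
\end{equation}

\textbf{1. $S$ is $3$-connected and has a $(3,3)$-cut.}
A single vertex has $\Phi\le-3$, so by minimality a disconnected $F$ would have $\Phi\le-6$. If $F$ were the union of two smaller graphs sharing one vertex, we would have $\Phi\le-4-4+4$. So $F$ is $2$-connected.

Since $|R|\ge5$, a cut of $S$ of size at most two must consist of two vertices of $F$. Such a cut leaves a component $Y$ that avoids $z$ and therefore has no marked vertex. Applying (R1) to $Y$ together with the cut gives $m_Y\le2|Y|$, contrary to \eqref{eq:min}. So $S$ is $3$-connected.

If $S$ were planar, all marked vertices would lie on one face in the induced embedding of $F$. All faces of $F$ have length at least four, so \eqref{eq:euler} would give $|R|-4\le4n-2m-8$, that is, $\Phi\le-4$. Nor is $S$ the M\"obius ladder, since $z$ has degree at least five. By Wagner's theorem, $S$ has a $(3,3)$-cut. By $3$-connectivity, every component left by such a cut is adjacent to all three of its vertices.

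\textbf{2. Every $(3,3)$-cut of $S$ contains $z$.}
Suppose that a $(3,3)$-cut $X$ does not. Then two components of $S-X$ avoid $z$ and have no marked vertex. By (R2), they are not both single vertices. Let $Y$ be one of them with $|Y|\ge2$. All its vertices have degree at least three in $F$.
\begin{itemize}
\item If $|Y|=2$, both vertices have at least two neighbors in $X$. They share one, which gives a triangle.
\item If $|Y|=3$, then $Y$ induces a path $y_1y_2y_3$, and $y_2$ has a neighbor in $X$. As there is no triangle, $y_1$ and $y_3$ are both adjacent to the other two vertices of $X$. They then have three common neighbors, contrary to (R2).
\item If $|Y|\ge4$, then (R3), applied to $Y\cup X$, gives $m_Y\le2|Y|+6-2\sqrt7<2|Y|+1$. Hence $\Phi_Y\le0$, contrary to \eqref{eq:min}.
\end{itemize}

\textbf{3. A $(3,3)$-cut $\{u,v,z\}$ leaves at most one single-vertex component.}
Suppose that $w$ and $w'$ are two such components. Both are marked, and their only neighbors in $F$ are $u$ and $v$. By (R1), $u$ and $v$ are not adjacent. Obtain $F^*$ by deleting $w,w'$ and adding the edge $uv$. The corresponding graph with the apex is a minor of $S$. We lose two vertices, two marks and three edges, so $\Phi$ is unchanged.

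To contradict minimality, it remains to show that $F^*$ is rectilinear. We use a sliding move familiar from orthogonal graph drawing \cite{biedl}. By (R2), after translating, reflecting and rescaling the axes, we may assume that
\[
u=(0,0),\qquad w=(1,0),\qquad v=(1,1),\qquad w'=(0,1).
\]
Delete $w$ and $w'$, and move every vertex in
\[
U=\{(x,y):x<1,\ y\ge0\}\cup\{(x,y):y>1\}
\]
up by one unit.

A horizontal edge with exactly one end in $U$ would reach the old edge $wv$ from the left. Only the deleted edges $uw$ and $w'v$ do so. Thus all remaining horizontal edges stay horizontal. The set $U$ meets each vertical line in an upward ray, so the order of points on each vertical line is preserved. Vertical edges are therefore only translated or stretched, and no crossing appears. For the same reason, the translate of the old edge $uw$ is unobstructed. It joins the new position $(0,1)$ of $u$ to $v$, and we draw $uv$ there.

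\textbf{4. A smallest nontrivial component is planar together with its cut.}
By Steps 1--3, some $(3,3)$-cut $X=\{u,v,z\}$ leaves a component $Y$ with $|Y|\ge2$. Choose $X$ and $Y$ so that $|Y|$ is minimal. Let $T$ be the subgraph of $S$ induced by $X\cup Y$, with $X$ made into a triangle. Contracting two other components into $u$ and $v$ respectively shows that $T$ is a minor of $S$. Also $T$ is $3$-connected, because $S$ is $3$-connected and $X$ is a clique of $T$.

Suppose that $T$ has a $(3,3)$-cut $X'$. Since $Y$ is connected, $X'\ne X$. The nonempty clique $X\setminus X'$ lies in one component of $T-X'$. Two other components are then proper subsets of $Y$, and they are also components of $S-X'$. So $X'$ is a $(3,3)$-cut of $S$. By Steps 2 and 3, one of these two components has at least two vertices, contrary to the choice of $Y$.

Thus $T$ has no $(3,3)$-cut. It contains a triangle, so by Wagner's theorem it is planar.

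\textbf{5. Shrinking $Y$.}
Embed $T$ in the sphere. Since $Y$ is connected, the triangle $uvz$ bounds a face. The graph $T-z$ is $2$-connected, with $|Y|+2$ vertices and $m_Y+1$ edges. The face that contained $z$ has the edge $uv$ and all of $R\cap Y$ on its boundary, so its length is at least $|R\cap Y|+2$.

Let $\ell\ge3$ be the length of the other face at $uv$. All remaining faces are bounded by cycles of $F$ and have length at least four. By \eqref{eq:euler},
\[
(|R\cap Y|-2)+(\ell-4)\le4|Y|-2m_Y-2,\qquad\text{that is,}\qquad\Phi_Y\le4-\ell .
\]
Together with \eqref{eq:min}, this forces $\ell=3$ and $\Phi_Y=1$. So some $w\in Y$ is adjacent to both $u$ and $v$.

Delete $Y\setminus\{w\}$ from $F$ and mark $w$. The new graph is rectilinear. With the apex, it is the graph obtained from $S$ by contracting $Y$, so it is $K_5$-free. The vertex $w$ now contributes $4+1-4=1=\Phi_Y$, so $\Phi$ is unchanged. This is a smaller counterexample, and the contradiction completes the proof.
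\end{proof}

\section*{Proof for Lemma~\ref{lem:apex}}

The routing below is of a standard kind; compare \cite{demaine}. Let $S$ have no apex $k$-grid minor. The top $k$ and bottom $k$ rows contain at most $2kH$ marked vertices. In every other row, split the marked vertices from left to right into \textit{batches} of $k^2$, with fewer than $k^2$ left over.

The \textit{window} of a batch is the subgrid formed by the rows within distance $k$ of it and the columns from its first vertex to its last. Windows of batches in the same row are disjoint, so a grid edge lies in at most $2k+1$ windows.

Suppose that $S$ contains a whole window. Split its batch into $k$ groups of $k$ consecutive vertices, and connect each group along the row. For $1\le i<k$ and $1\le j\le k$, join the $j$-th vertex from the right in group $i$ to the $j$-th vertex from the left in group $i+1$. Use the path that goes $j$ steps vertically, then horizontally, and then back, above the row for odd $i$ and below it for even $i$.

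These paths are internally disjoint. Together with the groups, they form a subdivision of the $k\times k$ grid whose $k^2$ original vertices are all marked. This gives an apex $k$-grid minor, a contradiction.

Every window therefore misses an edge, and there are at most $(2k+1)D(S)$ batches. Hence
\[
a(S)\le k^2(2k+1)D(S)+(k^2+2k)H\le3k^3s(S).
\]
This is \eqref{eq:rate} with $L=6k^3$.\qed

\section*{Proof for Lemma~\ref{lem:exp}}

Let $\|\vartheta\|_\infty\le2r$, and let $f_v$ be the local field at $v$ under $\mathbb P_\vartheta$, so that $|f_v|\le10r$. For any vertex $w\ne v$ of $G'$, conditioning on all spins except $x_v$ gives
\[
\E_\vartheta\,x_vx_w=\E_\vartheta\,x_w\tanh f_v=\sum_u\vartheta_{\{v,u\}}\,\E_\vartheta\,x_ux_w+O(r^3).
\]
In particular, $\E_\vartheta\,x_vx_w=O(r)$ for all distinct vertices of $G'$. Substituting this into the right side, we find for each edge $e=\{v,w\}$ that
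\begin{equation}\label{eq:grad}
\partial_eA(\vartheta)=\E_\vartheta\,x_vx_w=\vartheta_e+O(r^2).
\end{equation}
Integrating along the segment from $0$ to $\vartheta$ gives
\begin{equation}\label{eq:taylor}
A(\vartheta)=N\log2+\tfrac12\sum_e\vartheta_e^2+O(Nr^3),
\end{equation}
which proves (1).

For (2), consider the cube of vectors $\vartheta$ that vanish outside $E(S)$ and have $\|\vartheta\|_\infty\le2r$. By \eqref{eq:grad}, for small $r$ the continuous map
\[
\vartheta_e\mapsto\tau_e+\vartheta_e-\partial_eA(\vartheta),\qquad e\in E(S),
\]
sends this cube into itself. By Brouwer's theorem it has a fixed point $\vartheta$. For all $e\in E(S)$, this point satisfies $\partial_eA(\vartheta)=\tau_e$ and $\vartheta_e=\tau_e+O(r^2)$. Since $A$ is convex and $\theta^S-\vartheta$ vanishes outside $E(S)$,
\[
A(\theta^S)\ge A(\vartheta)+\sum_{e\in E(S)}\tau_e(\theta^S_e-\vartheta_e).
\]
Inserting \eqref{eq:taylor} and $\vartheta_e=\tau_e+O(r^2)$ proves (2).\qed

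\section*{Future Work}

Two questions remain open.
\begin{enumerate}
\item Theorem~\ref{th:weak} compares $K_5$-free and planar families only to leading order in $\beta$. Do their optimal errors per spin differ on large grids at some fixed $\beta$?
\item The experiments of \cite{source} also measure errors in marginal probabilities. Our results concern only the log-partition function. What are the corresponding rates for marginals?
\end{enumerate}

\end{document}
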